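# Worst-case error of projection and low-rank quantum filters for an imperfectly measured Hermitian observable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-dimensional quantum system in which one Hermitian observable $L$ is monitored by homodyne detection with efficiency $0<\eta<1$. We ask how far a reduced filter can be from the quantum filter when the dimension is arbitrary.

For quantum non-demolition (QND) measurement, in the frame rotating with the Hamiltonian, the worst-case mean fidelity of the exponential projection filter is exactly $\sqrt{2\eta/(1+\eta)}$. Dividing its parameters by $\sqrt\eta$ raises this value to $1-q$, where $q=(1-\sqrt\eta)/(1+\sqrt\eta)$, and no filter on the same manifold has a better worst case. For pure initial states, an explicit filter of rank $r$ attains the optimal worst-case error $q^r$.

We then allow any constant Hamiltonian $H$, with a pure initial state. We determine the supremum of the mean entropy of the filter at time $T$ under a constraint $\Delta\le z$, where $\Delta\le\|[H,L]\|^2T^3$ is a mean square of the commutator. For fixed $\varepsilon\in(0,1)$ and $z\to\infty$, the least rank that guarantees mean error $\varepsilon$ in this class is $\exp\big((c_\eta+o(1))(z/\varepsilon)^{1/3}\big)$, with $c_\eta$ given by a variational formula. Bounded Hamiltonian feedback at most doubles the entropy bound.

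## I. Introduction

Measurement-based control of a quantum system relies on the quantum filter, which is the state conditioned on the measurement record. With a perfect detector, a pure state remains pure and can be stored as a vector. With an imperfect detector, the system becomes entangled with the undetected light, and a full density matrix is in general needed. This is one reason for seeking reduced filters.

Quantum projection filters were introduced in [1]. A version based on an exponential family of states was proposed in [2] and refined in [3]. Ramadan, Amini and Mason [4] extended it to imperfect detection and solved the QND filter equation exactly. The resulting filter was used for feedback stabilization in [5]. The error estimate of [4] concerns the residuals, that is, the parts of the vector fields discarded by the projection. It depends on $L$, $H$ and the initial state.

Other works treat exact reductions of structured models [6], [7], or low-rank schemes whose error is controlled by a tolerance on the discarded terms [8]. Concerning the mixedness of the filter, [9] gives an exact entropy balance, and [10] gives dimension-independent limits on the speed of purification. For Gaussian states of a monitored oscillator, the purity $\sqrt\eta$ is a familiar value [11], [12]. To our knowledge, the following question has not been considered: *over all dimensions, what is the largest actual error of the projection filter, and what is the smallest worst-case error achievable with a given rank?*

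For QND measurement we answer both parts exactly, and the answers do not depend on time. In particular, the projection filter is not the minimax filter on its own manifold. Without the QND assumption, we obtain the exact worst-case entropy and the exact exponent of the required rank, for pure initial states. Both are governed by $[H,L]$, whatever the sizes of $H$ and $L$. The rank result concerns the best approximation of the filter state; outside the QND case we do not give a recursive algorithm attaining it.

Several ingredients are classical. Wide Gaussian priors are least favourable in location problems, and Gaussian priors on Sobolev ellipsoids underlie Pinsker's theorem [13]. Bounding entropy mode by mode is standard for bosonic channels [14]. The factor two under feedback parallels the Pinsker–Ebert bound for Gaussian channels; see [15].

Section II describes the model. Section III treats QND measurement, and Section IV treats general Hamiltonians. Section V concludes, and two auxiliary lemmas are proved in the Appendix.

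**Notation.** The eigenvalues of a positive trace-class operator $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, and $\delta_r(A)=\sum_{j>r}s_j(A)$. We write $\|\cdot\|_1$ for the trace norm, $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity, and $S(\rho)=-\operatorname{Tr}\rho\ln\rho$. Among states $\sigma$ of rank at most $r$, the minimum of $\frac12\|\rho-\sigma\|_1$ and that of $1-F(\rho,\sigma)$ both equal $\delta_r(\rho)$. The entropy of the geometric law of mean $u$ is $g(u)=(u+1)\ln(u+1)-u\ln u$.

## II. System description

Fix $0<\eta<1$ and a horizon $T>0$. A *system* consists of a finite dimension $n$, Hermitian $n\times n$ matrices $H$ and $L$, and a state $\rho_0$. Its filter is $\rho_t=\tilde\rho_t/\operatorname{Tr}\tilde\rho_t$, where $\tilde\rho_0=\rho_0$ and

$$d\tilde\rho_t=\mathcal L(\tilde\rho_t)\,dt+\sqrt\eta\,(L\tilde\rho_t+\tilde\rho_tL)\,dY_t,\qquad \mathcal L(\rho)=-i[H,\rho]-\tfrac12[L,[L,\rho]].\tag{1}$$

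The record $Y$ is a Wiener process under a reference probability $\mathbb P'$. The physical probability is $\mathbb P=(\operatorname{Tr}\tilde\rho_T)\,\mathbb P'$. The corresponding expectations are $\mathbb E'$ and $\mathbb E$. All errors below are averaged under $\mathbb P$.

We use the usual dilation of (1), see [16]. Let $Z$ be a second, independent Wiener process, representing the undetected light, and put

$$X=\sqrt\eta\,Y+\sqrt{1-\eta}\,Z,\qquad B=\sqrt{1-\eta}\,Y-\sqrt\eta\,Z.$$

Let $V_0=I$ and

$$dV_t=(-iH-\tfrac12L^2)V_t\,dt+LV_t\,dX_t.\tag{2}$$

Then $V_t^\dagger V_t$ is a $\mathbb P'$-martingale, and $\tilde\rho_t=\mathbb E'[V_t\rho_0V_t^\dagger\mid Y]$.

For a separable Hilbert space $\mathcal H$ and a unit vector $\Phi\in\mathrm L^2(\mathbb P';\mathcal H)$, define $\tilde\rho[\Phi]=\mathbb E'[\Phi\Phi^\dagger\mid Y]$ and

$$\mathcal S(\Phi)=\mathbb E'\Big[\operatorname{Tr}\tilde\rho[\Phi]\;S\Big(\frac{\tilde\rho[\Phi]}{\operatorname{Tr}\tilde\rho[\Phi]}\Big)\Big],\qquad \mathcal D_r(\Phi)=\mathbb E'\delta_r(\tilde\rho[\Phi]).$$

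We write $|\Phi|$ for the pointwise norm and $\|\Phi\|$ for the $\mathrm L^2$ norm. If $\rho_0=\psi_0\psi_0^\dagger$ and $\Psi=V_T\psi_0$, then $\mathcal S(\Psi)=\mathbb ES(\rho_T)$ and $\mathcal D_r(\Psi)=\mathbb E\delta_r(\rho_T)$.

The system is *QND* if $[H,L]=0$. In that case, write $L=\sum_a\lambda_aP_a$ for the spectral decomposition and $\rho_t^H=e^{-iHt}\rho_0e^{iHt}$. Solving (1) block by block gives the exact solution of [4]:

$$\tilde\rho_t=\sum_{a,b}K_t(\lambda_a,\lambda_b)P_a\rho^H_tP_b,\qquad K_t(\lambda,\lambda')=e^{\sqrt\eta(\lambda+\lambda')Y_t-\frac{\eta t}2(\lambda+\lambda')^2-\frac t2(\lambda-\lambda')^2}.\tag{3}$$

The parameters of the projection filter of [4] are $\theta_a(t)=2\sqrt\eta\lambda_aY_t-2\eta\lambda_a^2t$. We multiply them by a gain $\gamma>0$ and set

$$\rho_t^{[\gamma]}=\frac{e^{\gamma\Theta_t/2}\rho_t^He^{\gamma\Theta_t/2}}{\operatorname{Tr}(e^{\gamma\Theta_t}\rho_t^H)},\qquad\Theta_t=\sum_a\theta_a(t)P_a.$$

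For $\gamma=1$ this is the projection filter computed in the frame rotating with $H$. The change of frame is needed for any uniform bound: for $L=I$, the unrotated projection filter stays at $\rho_0$, while $\rho_t$ may become orthogonal to $\rho_0$.

## III. Error analysis under QND measurement

### A. Expansion of the exact solution

Let $\tau_\eta$ be the operator on $\mathrm L^2(\mathbb R)$ with kernel

$$\tau_\eta(\xi,\xi')=\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(\xi+\xi')^2}8-\frac{(\xi-\xi')^2}{8\eta}\Big).$$

With $He_k$ the probabilists' Hermite polynomials, the functions

$$u_k(\xi)=(2\pi\sqrt\eta)^{-1/4}(k!)^{-1/2}He_k(\eta^{-1/4}\xi)\,e^{-\xi^2/(4\sqrt\eta)}$$

are orthonormal. Mehler's formula states that

$$\tau_\eta(\xi,\xi')=\sum_{k\ge0}(1-q)q^ku_k(\xi)u_k(\xi'),\qquad q=\frac{1-\sqrt\eta}{1+\sqrt\eta}.\tag{4}$$

Thus the spectrum of $\tau_\eta$ is the geometric law of mean $(\eta^{-1/2}-1)/2$.

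**Lemma III.1.** *Consider a QND system and $t>0$. Put $y=Y_t/\sqrt t$ and $R=yI-2\sqrt{\eta t}\,L$, and let $\varphi$ be the standard normal density. Then*

$$\varphi(y)\,\tilde\rho_t=\sum_{k\ge0}(1-q)q^k\,u_k(R)\rho_t^Hu_k(R).\tag{5}$$

*Moreover, for real $u,v\in\mathrm L^2(\mathbb R)$,*

$$\int\operatorname{Tr}\big(u(R)\rho_t^Hv(R)\big)\,dy=\langle u,v\rangle.\tag{6}$$

*Proof.* Let $\xi_a=y-2\sqrt{\eta t}\,\lambda_a$. Expanding the squares gives $\varphi(y)K_t(\lambda_a,\lambda_b)=\tau_\eta(\xi_a,\xi_b)$, so (5) follows from (3) and (4). The integrand in (6) is $\sum_a\operatorname{Tr}(P_a\rho_0)u(\xi_a)v(\xi_a)$, and each $\xi_a$ is a translate of $y$. ∎

In physical terms, (5) is a von Neumann measurement whose pointer is in the mixed state $\tau_\eta$.

Let $\rho_t^{(r)}$ be the normalized sum of the terms $k<r$ in (5). It depends on the record only through $Y_t$, and its rank is at most $r\cdot\operatorname{rank}\rho_0$. Since $R^2=y^2I-2\Theta_t$, we have $\rho_t^{(1)}=\rho_t^{[1/\sqrt\eta]}$.

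### B. A Gaussian model

The extremal systems approximate the following model. Take $T=1$ and $x>0$. Let $\mathcal H=\mathrm L^2(\mathbb R,N(0,x))$, and define

$$\Psi^x(\lambda)=e^{\lambda X_1-\lambda^2},\qquad \nu(x)=\sqrt{\frac{1+4x}{1+4\eta x}}.$$

The vector $\Psi^x$ corresponds to $H=0$, the initial vector $1$, and $L$ equal to multiplication by $\lambda$.

**Lemma III.2.** *For every record, the normalization of $\tilde\rho[\Psi^x]$ is unitarily equivalent to $\tau_{1/\nu(x)^2}$. Moreover, $\Psi^x$ is an $\mathrm L^2$ limit of the vectors $\Psi$ of finite-dimensional QND systems with pure initial states.*

*Proof.* The kernel of $\tilde\rho[\Psi^x]$ with respect to $N(0,x)$ is $K_1$. Put

$$A_\gamma=4\gamma\eta+1/x,\qquad m_\gamma=2\gamma\sqrt\eta\,Y_1/A_\gamma.$$

After the unitary passage to Lebesgue measure, the kernel is proportional to

$$\exp\Big(-\frac{A_1}8(\lambda+\lambda'-2m_1)^2-\frac{4+1/x}8(\lambda-\lambda')^2\Big).$$

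The substitution $\xi=\sqrt{A_1}(\lambda-m_1)$ proves the first claim.

Let $\lambda^{(j)}$ be finitely valued functions of $\lambda$ converging pointwise to $\lambda$. Multiplication by $\lambda^{(j)}$, on the space of functions of $\lambda^{(j)}$, defines a finite-dimensional QND system with $H=0$ and initial vector $1$. Its vector $\Psi$ is $\Psi^x(\lambda^{(j)})$. Convergence follows from $\mathbb E'[\Psi^x(\lambda)\Psi^x(\lambda')]=e^{-(\lambda-\lambda')^2/2}$. ∎

### C. Exact worst-case errors

**Theorem III.3.** *Fix $t>0$, $\gamma>0$ and an integer $r\ge1$.*

*(i) Over all QND systems,*

$$\inf\ \mathbb EF(\rho_t,\rho_t^{[\gamma]})=2\sqrt{\frac{\gamma\eta}{(1+\gamma)(1+\gamma\eta)}}.\tag{7}$$

*(ii) Every QND system satisfies $\frac12\mathbb E\|\rho_t-\rho_t^{(r)}\|_1\le q^r$.*

*(iii) Over all QND systems with pure initial state, $\sup\mathbb E\delta_r(\rho_t)=q^r$.*

*Proof.* We first prove the lower bound in (i). Purifying $\rho_0$ with an inert ancilla does not change the law of the record, and fidelity does not decrease under partial trace. So we may assume $\rho_t^H=\psi\psi^\dagger$.

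Let $v(\xi)=(\gamma/2\pi)^{1/4}e^{-\gamma\xi^2/4}$. Then $\rho_t^{[\gamma]}$ is the projection onto $v(R)\psi$. Under $\mathbb P'$, the variable $y$ has density $\varphi$. Hence (5), the Cauchy–Schwarz inequality and (6) give

$$\mathbb EF(\rho_t,\rho_t^{[\gamma]})=\sum_k(1-q)q^k\int\frac{|\langle v(R)\psi,u_k(R)\psi\rangle|^2}{|v(R)\psi|^2}\,dy\ \ge\ \sum_k(1-q)q^k\langle v,u_k\rangle^2.$$

The last sum is $\langle v,\tau_\eta v\rangle$. This Gaussian integral equals $2\sqrt\gamma/\sqrt{(\gamma+1)(\gamma+1/\eta)}$, which is the right side of (7).

For (ii), equation (5) gives $\rho_t=(1-w)\rho_t^{(r)}+w\sigma$, where $\sigma$ is a state and $w$ is the relative weight of the terms $k\ge r$. The trace distance is at most $w$. By (6), $\mathbb Ew=\sum_{k\ge r}(1-q)q^k=q^r$. This also proves the upper bound in (iii).

For sharpness, rescale $L$ so that $t=1$, and use the Gaussian model. As $x\to\infty$ we have $\nu(x)^{-2}\to\eta$, so $\mathcal D_r(\Psi^x)\to q^r$. Lemmas III.2 and A.1 now give (iii).

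In the same model, $\rho_1^{[\gamma]}$ projects onto the function $\exp(-A_\gamma(\lambda-m_\gamma)^2/4)$ in $\mathrm L^2(d\lambda)$. The physical law of $Y_1$ is $N(0,1+4\eta x)$, so $m_\gamma-m_1=O(|Y_1|/x)$ tends to zero in probability. Also $A_\gamma/A_1\to\gamma$. In the variable $\xi$, the two states therefore converge in probability to $\tau_\eta$ and $vv^\dagger$, and the mean fidelity tends to $\langle v,\tau_\eta v\rangle$.

Finally, fix $x$ and consider the finite-dimensional approximants. Their $\tilde\rho_1$ converge in mean trace norm by Lemma A.1. Their $\rho_1^{[\gamma]}$ converge for every record, by bounded convergence in $\lambda$. Their mean fidelities $\mathbb E'\operatorname{Tr}(\tilde\rho_1\rho_1^{[\gamma]})$ thus converge to that of the Gaussian model. ∎

For the projection filter, (7) equals $\sqrt{2\eta/(1+\eta)}$. As a function of $\gamma$, it has a unique maximum $1-q$, at $\gamma=1/\sqrt\eta$. When $\rho_0$ is pure, the exponential family contains only pure states. By (iii), no rule for selecting a point of this family has worst-case fidelity above $1-q$, even if the rule depends on the system.

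The optimal gain improves the worst-case fidelity by a factor tending to $\sqrt2$ as $\eta\to0$. In exchange, the populations $\operatorname{Tr}(P_a\rho_t)$, which are exact for $\gamma=1$, are in general no longer exact. At the efficiency $\eta=1/2$ simulated in [4], the two fidelities are $0.816$ and $0.828$. At that efficiency, rank four gives mean error below $10^{-3}$ for every QND system with pure initial state, at each time.

**Corollary III.4.** *For every $t>0$, the infimum of $\mathbb E\operatorname{Tr}\rho_t^2$ over QND systems with pure initial state is $\sqrt\eta$.*

*Proof.* Put $\bar s_j=\mathbb Es_j(\rho_t)$ and $w_j=(1-q)q^{j-1}$. By (iii), the partial sums of $\bar s_j-w_j$ are nonnegative. Jensen's inequality and summation by parts give

$$\mathbb E\operatorname{Tr}\rho_t^2\ge\sum_j\bar s_j^2\ge\sum_jw_j^2+2\sum_jw_j(\bar s_j-w_j)\ge\sum_jw_j^2=\sqrt\eta.$$

The Gaussian model has purity $1/\nu(x)$, which tends to $\sqrt\eta$. The mean purities of its approximants converge to $1/\nu(x)$, because $A\mapsto\operatorname{Tr}A^2/\operatorname{Tr}A$ is Lipschitz in trace norm on positive operators. ∎

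## IV. General Hamiltonians

We now drop the assumption $[H,L]=0$. The velocity of the measured observable is $\dot L=i[H,L]$, and we measure the departure from QND by

$$\Delta=T^2\int_0^T\mathbb E\operatorname{Tr}(\rho_t\dot L^2)\,dt\ \le\ \|[H,L]\|^2T^3.$$

By *feedback* we mean that $H$ is replaced by a bounded Hermitian process $H_t$, progressively measurable with respect to $Y$. Equations (1) and (2) and the definition of $\Delta$ still apply. Feedback is allowed only where stated.

Put $G(\nu)=g((\nu-1)/2)$, $h(x)=G(\nu(x))$ and $h_\infty=G(\eta^{-1/2})$. The function $h$ is a composition of increasing concave functions, and it increases from $0$ to $h_\infty$. Define

$$\Sigma(z)=h_\infty+\sup\Big\{\sum_{k\ge1}h(x_k):\ x_k\ge0,\ \pi^2\sum_{k\ge1}k^2x_k\le z\Big\},$$

$$c_\eta=\sup\Big\{\int_0^\infty h(x(\omega))\,d\omega:\ x\ge0,\ \pi^2\int_0^\infty\omega^2x(\omega)\,d\omega\le1\Big\}.$$

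Lemma A.2 shows that

$$c_\eta z^{1/3}\le\Sigma(z)\le c_\eta z^{1/3}+h_\infty,\qquad 0<c_\eta\le1.55\,(1-\eta)^{1/3}.\tag{8}$$

### A. The modes of the undetected light

Let $f_0=T^{-1/2}$ and $f_k(t)=\sqrt{2/T}\cos(\pi kt/T)$ for $k\ge1$. Put $\hat Z_k=\int_0^Tf_k\,dZ$, and define $\hat X_k,\hat Y_k,\hat B_k$ in the same way.

Under $\mathbb P'$, the $\hat Z_k$ are independent standard normal variables that generate $Z$. The square-integrable functions of $Z$ therefore form a tensor product of oscillator modes, whose vacuum is the constant function. Mode $k$ has annihilation operator $a_k=\partial/\partial\hat Z_k$, and quadratures $\hat Z_k=a_k+a_k^\dagger$ and $p_k=i(a_k^\dagger-a_k)$.

For a pure initial state, let $\Psi=V_T\psi_0$ and extend the physical probability to $(Y,Z)$ by $\mathbb P=|\Psi|^2\,\mathbb P'$.

**Lemma IV.1.** *Let the initial state be pure, and put $x_k=\|a_k\Psi\|^2/(1-\eta)$. With or without feedback, the following hold.*

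*(a) Each $x_k$ is finite, and $\pi^2\sum_kk^2x_k=\Delta$.*

*(b) In the state $\Psi$, the commuting observables $p_k$ are independent standard normal variables.*

*(c) $B$ is a Wiener process under $\mathbb P$, and $\mathbb E\hat Z_k^2=1+4(1-\eta)x_k$.*

*Without feedback, the following hold as well.*

*(d) $B$ and $X$ are independent under $\mathbb P$, and $\mathbb E\hat X_k^2=1+4x_k$.*

*(e) For every set $I$ of $m$ indices, $\mathbb E\big(1-\frac1m\sum_{k\in I}\hat X_k^2\big)_+\le\sqrt{\pi/m}$.*

*Proof.* Let $f=\sum c_kf_k$ be a finite real combination. Shifting $Z$ by $\int_0^\cdot f$ leaves $Y$ and $H_t$ unchanged, and adds the drift $\sqrt{1-\eta}\,f(t)LV_t$ to (2). Denote the resulting objects by $V^f$ and $\Psi^f$.

(a) The equation is linear with bounded coefficients, so $\Psi^{\epsilon f_k}$ is differentiable in $\epsilon$ in $\mathrm L^2$. Its derivative at zero is $a_k\Psi$. Variation of constants gives

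$$a_k\Psi=\sqrt{1-\eta}\int_0^Tf_k(t)\chi_t\,dt,\qquad\chi_t=V_TV_t^{-1}LV_t\psi_0.$$

All coefficients of (2) except $H$ commute with $L$. Itô's formula therefore gives $d(V_t^{-1}LV_t)=V_t^{-1}\dot LV_t\,dt$, with no martingale term. Hence $\chi$ is absolutely continuous. Since $V^\dagger V$ is a martingale,

$$\|\dot\chi_t\|^2=\mathbb E'|\dot LV_t\psi_0|^2=\mathbb E\operatorname{Tr}(\rho_t\dot L^2).$$

Integration by parts and Parseval's identity in the sine basis give $\sum_k(\pi k/T)^2x_k=\int_0^T\|\dot\chi_t\|^2dt$.

(b) In Itô's formula for $(V^{-f})^\dagger V^f$, the two added drifts cancel because $L$ is Hermitian. This process is thus a martingale, and $\langle\Psi^{-f},\Psi^f\rangle=1$. The Weyl operator $\exp(i\sum c_kp_k)$ maps $\Psi$ to $e^{-\int f\,dZ-\|f\|^2}\Psi^{2f}$. By the Cameron–Martin formula,

$$\big\langle\Psi,e^{i\sum c_kp_k}\Psi\big\rangle=e^{-\|f\|^2/2}\langle\Psi^{-f},\Psi^f\rangle=e^{-\sum c_k^2/2}.$$

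(c) The density process $|V_t\psi_0|^2$ has zero covariation with $B$, so the first claim follows from Girsanov's theorem. The second follows from (b) and the identity $\|\hat Z_k\Psi\|^2+\|p_k\Psi\|^2=2+4\|a_k\Psi\|^2$.

(d) Without feedback, the density $|\Psi|^2$ is a function of $X$ alone. This gives independence. Then use (c) and $\hat Z_k=\sqrt{1-\eta}\,\hat X_k-\sqrt\eta\,\hat B_k$.

(e) Put

$$\sigma_t=\mathbb E'\Big[e^{i\int_0^tf\,dX+\frac12\int_0^tf^2}\,V_t\rho_0V_t^\dagger\Big].$$

By Itô's formula, $\dot\sigma=\mathcal L(\sigma)+if(L\sigma+\sigma L)$. The maps $e^{t\mathcal L}$ and $\sigma\mapsto e^{icL}\sigma e^{icL}$, for real $c$, are trace-norm contractions. The Lie–Trotter formula therefore gives $\|\sigma_T\|_1\le1$. Taking the trace, we get

$$\big|\mathbb Ee^{i\sum c_k\hat X_k}\big|\le e^{-\sum c_k^2/2}.$$

Averaging over independent $c_k\sim N(0,\beta)$, $k\in I$, yields $\mathbb E\exp(-\frac\beta2\sum_I\hat X_k^2)\le(1+\beta)^{-m/2}$. By Markov's inequality,

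$$\mathbb P\Big(\frac1m\sum_I\hat X_k^2\le1-\beta\Big)\le e^{m\beta(1-\beta)/2}(1+\beta)^{-m/2}\le e^{-m\beta^2/4}.$$

Integration over $\beta>0$ proves (e). ∎

The next lemma converts second moments into an entropy bound.

**Lemma IV.2.** *Let $\Phi\in\mathrm L^2(\mathbb P';\mathbb C^n)$ be a unit vector in the domain of every $a_k$. There are numbers $\mathcal S_k\ge0$ such that $\mathcal S(\Phi)\le\sum_k\mathcal S_k$ and, for every real $b$,*

$$\mathcal S_k\le g(\|a_k\Phi\|^2),\qquad\mathcal S_k\le G\big(\|(\hat Z_k-b\hat Y_k)\Phi\|\,\|p_k\Phi\|\big).\tag{9}$$

*Proof.* Fix a record $Y$ with $\Phi(Y,\cdot)\ne0$, and normalize this vector. It is a pure state of the system and the modes. Let $\rho$ be its marginal on the system and $\omega_k$ its marginal on mode $k$.

Project onto the vacuum of all modes $k>K$. The projected vector has squared norm $w_K$, which tends to $1$. After normalization, call its marginals $\rho^K$ and $\omega_k^K$. For $k\le K$ we have $\omega_k\ge w_K\omega_k^K$, so concavity gives $S(\omega_k)\ge w_KS(\omega_k^K)$. Purity and subadditivity give

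$$S(\rho^K)\le\sum_{k\le K}S(\omega_k^K)\le w_K^{-1}\sum_kS(\omega_k).$$

Since $n$ is finite, letting $K\to\infty$ gives $S(\rho)\le\sum_kS(\omega_k)$.

Thermal states maximize entropy at fixed photon number, so $S(\omega_k)\le g(\operatorname{Tr}\omega_ka_k^\dagger a_k)$. Apply this also after a displacement by $b\hat Y_k$ and a squeezing that equalizes the two second moments. The result is

$$S(\omega_k)\le G\Big(\sqrt{\operatorname{Tr}\big(\omega_k(\hat Z_k-b\hat Y_k)^2\big)\operatorname{Tr}(\omega_kp_k^2)}\Big).$$

Let $\mathcal S_k$ be the mean of $S(\omega_k)$ under $|\Phi|^2\mathbb P'$. The Jensen and Cauchy–Schwarz inequalities give (9). ∎

To choose $b$, write $\hat Z_k-b\hat Y_k=\alpha\hat X_k-\alpha'\hat B_k$. As $b$ varies, $(\alpha,\alpha')$ runs through the line $\sqrt{1-\eta}\,\alpha+\sqrt\eta\,\alpha'=1$. On this line,

$$\min\ \big[\alpha^2(1+4x)+\alpha'^2\big]=\nu(x)^2.\tag{10}$$

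The choice $\alpha=0$ gives the value $1/\eta$ for every $x$.

### B. Extremal systems

We show that constant $H$ and $L$ can imitate an observable that follows a random path.

Let $e_0,\dots,e_K$ be smooth real $2T$-periodic functions, orthonormal on $[0,T]$. Let $\mu$ be a probability on $\mathbb R^{K+1}$ with finite second moments. Put $\ell_\lambda=\sum_k\lambda_ke_k$ and

$$\Psi^\mu(\lambda)=\exp\Big(\int_0^T\ell_\lambda\,dX-|\lambda|^2\Big),\qquad\Delta^\mu=T^2\int\!\!\int_0^T\dot\ell_\lambda(t)^2\,dt\,\mu(d\lambda).$$

We regard $\Psi^\mu$ as a random vector in $\mathrm L^2(\mu)$.

**Lemma IV.3.** *There is a sequence of systems with pure initial states along which*

$$\Delta\to\Delta^\mu,\qquad\mathbb E\delta_r(\rho_T)\to\mathcal D_r(\Psi^\mu)\ \text{ for all }r,\qquad\liminf\mathbb ES(\rho_T)\ge\mathcal S(\Psi^\mu).$$

*If $\mu$ has finite support, these systems can be chosen with $\|[H,L]\|\le\max_{\lambda\in\operatorname{supp}\mu}\|\dot\ell_\lambda\|_\infty$.*

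*Proof.* First consider one path $\ell(t)=\sum_jc_je^{ij\pi t/T}$. On $\mathbb C^M$, take

$$H=\frac\pi T\operatorname{diag}(1,\dots,M),\qquad L=\mathsf T(\ell):=(c_{a-b})_{a,b=1}^M.$$

This Toeplitz matrix is a compression of multiplication by $\ell$, so its norm is at most $\|\ell\|_\infty$. Furthermore, $e^{iHt}Le^{-iHt}=\mathsf T(\ell(t+\cdot))$ and $\dot L=\mathsf T(\dot\ell)$.

Let $v_0=M^{-1/2}(1,\dots,1)^\top$ and $v_t=e^{-iHt}v_0$. A truncated shift by $j$ places moves $v_0$ by at most $\sqrt{|j|/M}$. Since the $c_j$ decay rapidly, we have, uniformly in $t$,

$$|Lv_t-\ell(t)v_t|+|L^2v_t-\ell(t)^2v_t|+|\dot Lv_t-\dot\ell(t)v_t|=O(M^{-1/2}).\tag{11}$$

The process $\phi_t=\exp(\int_0^t\ell\,dX-\int_0^t\ell^2)\,v_t$ satisfies $\mathbb E'|\phi_t|^2=1$ and

$$d\phi_t=(-iH-\tfrac12\ell^2)\phi_t\,dt+\ell\phi_t\,dX_t.$$

In Itô's formula for $|V_tv_0-\phi_t|^2$, the Hamiltonian cancels. By (11) and Gronwall's lemma, $\sup_{t\le T}\mathbb E'|V_tv_0-\phi_t|^2=O(1/M)$.

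If $\mu$ has finite support, take the direct sum of these systems over its atoms, with initial vector $\bigoplus_\lambda\sqrt{\mu(\lambda)}\,v_0$. Then $\|\Psi-\Psi^\mu\otimes v_T\|\to0$, and (11) gives $\Delta\to\Delta^\mu$. Lemma A.1 proves the remaining limits.

For general $\mu$, discretize $\lambda$ as in Lemma III.2, with $|\lambda^{(j)}|\le|\lambda|$. The vectors converge in $\mathrm L^2$ as before, and the values $\Delta^\mu$ converge by dominated convergence. Lemma A.1 and a diagonal extraction finish the proof. ∎

The main example is $e_k=f_k$ with $\mu=\bigotimes_{k=0}^KN(0,x_k)$. Then $\tilde\rho[\Psi^\mu]$ is a tensor product of the Gaussian models of Lemma III.2, driven by $\hat Y_0,\dots,\hat Y_K$. Factors with $x_k=0$ are trivial. For every record, the normalized spectrum is a product of geometric laws of means $(\nu(x_k)-1)/2$. Hence

$$\mathcal S(\Psi^\mu)=\sum_{k=0}^Kh(x_k),\qquad\Delta^\mu=\pi^2\sum_{k=1}^Kk^2x_k.\tag{12}$$

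### C. The largest entropy

**Theorem IV.4.** *(i) For every $z\ge0$, over all systems with pure initial state and $\Delta\le z$,*

$$\sup\mathbb ES(\rho_T)=\Sigma(z).$$

*(ii) Every system satisfies $\mathbb ES(\rho_T)\le S(\rho_0)+\Sigma(\Delta)$. In particular,*

$$\mathbb ES(\rho_T)\le S(\rho_0)+h_\infty+c_\eta\|[H,L]\|^{2/3}\,T.\tag{13}$$

*(iii) With feedback, $\mathbb ES(\rho_T)\le S(\rho_0)+2\Sigma(\Delta)$.*

*Proof.* Suppose first that $\rho_0$ is pure, and apply Lemma IV.2 to $\Psi$. By Lemma IV.1(b), $\|p_k\Psi\|=1$. Without feedback, Lemma IV.1(d) and (10) give $\mathcal S_k\le h(x_k)$. Since $h(x_0)\le h_\infty$, Lemma IV.1(a) yields $\mathbb ES(\rho_T)\le\Sigma(\Delta)$.

With feedback, use the better of the choices $b=0$ and $\alpha=0$. By Lemma IV.1(c),

$$\min_b\mathbb E(\hat Z_k-b\hat Y_k)^2\le1+\frac{1-\eta}\eta\min(4\eta x_k,1)\le1+2\big(\nu(x_k)^2-1\big).$$

The function $u\mapsto G(\sqrt{1+u})$ is increasing, concave and zero at zero. Thus $\mathcal S_k\le2h(x_k)$, and $\mathbb ES(\rho_T)\le2\Sigma(\Delta)$.

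For mixed $\rho_0$, purify with an inert ancilla. This leaves $\Delta$ unchanged. By the Araki–Lieb inequality, $S(\rho_T)$ is at most the joint entropy plus the entropy of the ancilla. The mean state of the ancilla is constant, since $\mathbb E'V_T^\dagger V_T=I$. By concavity, its mean entropy is at most $S(\rho_0)$. Together with (8), this proves (ii) and (iii).

It remains to prove the lower bound in (i). For $z>0$, the supremum defining $\Sigma(z)$ is approached by finitely supported sequences satisfying the constraint strictly. Apply Lemma IV.3 and (12) to such a sequence, and let $x_0\to\infty$. For $z=0$, take $K=0$ and use the QND systems of Lemma III.2. ∎

The order $\|[H,L]\|^{2/3}T$ in (13) is also optimal under a bound $\|[H,L]\|\le\kappa$. To see this, fix a smooth function $e$ of unit $\mathrm L^2$ norm supported in $(0,1)$, and let $d=(\|\dot e\|_\infty/\kappa)^{2/3}$. Apply Lemma IV.3 to the periodic extensions of the disjoint bumps $e_k(t)=d^{-1/2}e(t/d-k)$, $0\le k<\lfloor T/d\rfloor$, with independent uniform signs $\lambda_k$. The model is a product of $\lfloor T/d\rfloor$ imperfectly measured qubits. Each has the same positive mean entropy, which depends only on $\eta$.

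### D. The required rank

Let $r_\varepsilon(z)$ be the least $r$ such that $\mathbb E\delta_r(\rho_T)\le\varepsilon$ for every system with pure initial state and $\Delta\le z$, without feedback. By rescaling time, it does not depend on $T$.

An entropy bound and Markov's inequality give $\ln r_\varepsilon(z)$ of order at most $z^{1/3}/\varepsilon$. The true dependence on $\varepsilon$ is weaker. We obtain it by applying the entropy bound to the discarded part of the state.

**Theorem IV.5.** *For fixed $\varepsilon\in(0,1)$,*

$$\lim_{z\to\infty}\frac{\ln r_\varepsilon(z)}{(z/\varepsilon)^{1/3}}=c_\eta.$$

*Proof of the upper bound.* Consider a system with pure initial state, $\Delta\le z$ and $\mathbb E\delta_r(\rho_T)>\varepsilon$. We bound $r$ uniformly over such systems.

Let $\Pi$ be the spectral projection of $\rho_T$ for $[0,1/r]$. Put $W=\operatorname{Tr}(\Pi\rho_T)$ and $w=\mathbb EW$. Since $s_j(\rho_T)\le1/j$, we have $W\ge\delta_r(\rho_T)$, so $w>\varepsilon$. Let $\Phi=\Pi\Psi/\sqrt w$. The eigenvalues of $\Pi\rho_T/W$ are at most $1/(rW)$. By Jensen's inequality,

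$$\mathcal S(\Phi)\ge w^{-1}\mathbb E[W\ln(rW)]\ge\ln(r\varepsilon).\tag{14}$$

The matrix $\Pi$ depends only on $Y$. It therefore commutes with each $a_k$, with functions of the $p_k$, and with scalar functions of $(Y,Z)$. For any such operator $A$,

$$\|A\Phi\|^2\le\varepsilon^{-1}\|A\Psi\|^2.\tag{15}$$

Fix $\vartheta\in(0,1)$. Choose an integer $J\ge2$ with

$$\int_{(J-1)\vartheta}^\infty-\ln(1-e^{-\vartheta\omega^2})\,d\omega\le\vartheta.$$

Put $m=\lceil\vartheta z^{1/3}\rceil$, and form the blocks $I_j=\{jm,\dots,(j+1)m-1\}$ for $0\le j<J$. A bar denotes the average over a block, and $\langle\cdot\rangle_\Phi$ denotes expectation in $\Phi$. Below, $o(1)$ refers to $z\to\infty$ with $\eta,\varepsilon,\vartheta$ fixed, uniformly in the system.

*The modes $k<Jm$.* In the state $\Psi$, both $\overline{p^2}-1$ and $\overline{\hat B^2}-1$ have second moment $2/m$. By (15), in every block,

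$$\langle\overline{p^2}\rangle_\Phi=1+o(1),\qquad\langle\overline{\hat B^2}\rangle_\Phi=1+o(1).$$

For $j\ge1$, Lemma IV.1(a) shows that the block average $\bar x_j$ of the $x_k$ is at most $\vartheta^{-3}$. By Lemma IV.1(d), $\overline{\hat X\hat B}$ has second moment $(1+4\bar x_j)/m$ under $\mathbb P$. Thus $\langle\overline{\hat X\hat B}\rangle_\Phi=o(1)$. By (15) and Lemma IV.1(d),(e),

$$\langle\overline{\hat X^2}\rangle_\Phi-1\le\varepsilon^{-1}\,\mathbb E\big(\overline{\hat X^2}-1\big)_+\le\varepsilon^{-1}\big(4\bar x_j+\sqrt{\pi/m}\big).$$

Throughout block $j\ge1$, use the minimizer in (10) for $x=\bar x_j/\varepsilon$. It satisfies $\alpha^2+\alpha'^2\le1/\eta$. The block average of $\|(\hat Z_k-b\hat Y_k)\Phi\|^2$ is then at most $\nu(\bar x_j/\varepsilon)^2+o(1)$. From (9), concavity of $G$ and the Cauchy–Schwarz inequality, we obtain

$$\sum_{k\in I_j}\mathcal S_k\le m\big(h(\bar x_j/\varepsilon)+o(1)\big).$$

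In block $0$, the choice $\alpha=0$ gives the bound $m(h_\infty+o(1))$.

Define $x'_k=\bar x_j/\varepsilon$ for $(j-1)m<k\le jm$ and $1\le j<J$. By Lemma IV.1(a), $\pi^2\sum k^2x'_k\le z/\varepsilon$. Hence (8) gives

$$m\sum_{j=1}^{J-1}h(\bar x_j/\varepsilon)\le c_\eta(z/\varepsilon)^{1/3}.$$

*The modes $k\ge Jm$.* By (9) and (15), $\mathcal S_k\le g(x_k/\varepsilon)$. We use the Gibbs inequality

$$g(u)\le\beta u-\ln(1-e^{-\beta}),\qquad\beta>0,\tag{16}$$

with $\beta=\vartheta k^2z^{-2/3}$. Lemma IV.1(a), comparison with an integral and the choice of $J$ give

$$\sum_{k\ge Jm}\mathcal S_k\le\vartheta z^{1/3}(1+1/\varepsilon).$$

Adding these estimates and using (14), we find

$$\ln(r\varepsilon)\le z^{1/3}\big[c_\eta\varepsilon^{-1/3}+\vartheta(h_\infty+1+1/\varepsilon)+o(1)\big].$$

Let $z\to\infty$ and then $\vartheta\to0$.

*Proof of the lower bound.* Fix $w\in(\varepsilon,1)$ and $0<c<c_\eta$, and put $z'=z/w$. Choose a function $x\ge0$ of bounded support with $\pi^2\int\omega^2x<1$ and $c':=\int h(x)>c$. The discretization in Lemma A.2 gives $x_1,\dots,x_K$, with $K=O(z^{1/3})$, such that

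$$\pi^2\sum_kk^2x_k<z',\qquad s:=\sum_kh(x_k)\ge c'z'^{1/3}-h_\infty.$$

Take $x_0=0$ in the Gaussian product model of (12).

Under a geometric law of ratio $e^{-\beta}$, the logarithm of the probability has variance $(\beta/2)^2/\sinh^2(\beta/2)\le1$. By Chebyshev's inequality, the eigenvalues of the product model exceeding $e^{-s+z^{1/4}}$ have total mass at most $Kz^{-1/2}$. For $r=\lfloor\exp(cz'^{1/3})\rfloor$, it follows that

$$1-\mathcal D_r(\Psi^\mu)\le Kz^{-1/2}+re^{-s+z^{1/4}}\longrightarrow0.$$

For large $z$, Lemma IV.3 therefore provides a system with pure initial state, $\Delta\le z'$ and $\mathbb E\delta_r(\rho_T)>\varepsilon/w$.

Add one dimension on which $H=L=0$, and start from $\sqrt w\,\psi_0\oplus\sqrt{1-w}$. This multiplies $\Delta$ by $w$, so the new system has $\Delta\le z$. Its unnormalized filter contains $w$ times the old one as a principal submatrix. By eigenvalue interlacing, the new system satisfies $\mathbb E\delta_r(\rho_T)=\mathbb E'\delta_r(\tilde\rho_T)>\varepsilon$. Hence $r_\varepsilon(z)>r$. Let $c\uparrow c_\eta$ and $w\downarrow\varepsilon$. ∎

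## V. Conclusions and future work

For QND measurement of a Hermitian observable, the detector efficiency alone determines the worst-case fidelity of the projection filter in the rotating frame, and the optimal correction of its gain. For pure initial states it also determines the optimal error at every rank. For a general constant Hamiltonian, the mean entropy exceeds $S(\rho_0)+h_\infty$ by at most $c_\eta\|[H,L]\|^{2/3}T$. Under the mean-square constraint and for pure initial states, the same constant gives the exact exponent of the required rank.

We leave three questions open. The first is whether a recursive filter can attain the rank of Theorem IV.5 without computing $\rho_t$. The second is whether the factor two under feedback can be lowered. The third is the best constant in (13), for which we have established only the order.

## Appendix

**Lemma A.1.** *For unit vectors $\Phi,\Phi'\in\mathrm L^2(\mathbb P';\mathcal H)$,*

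$$\mathbb E'\|\tilde\rho[\Phi]-\tilde\rho[\Phi']\|_1\le2\|\Phi-\Phi'\|.$$

*If $\Phi_j$ are unit vectors and $\|\Phi_j-U_j\Phi\|\to0$ for deterministic isometries $U_j$, then $\mathcal D_r(\Phi_j)\to\mathcal D_r(\Phi)$ and $\liminf\mathcal S(\Phi_j)\ge\mathcal S(\Phi)$.*

*Proof.* The first claim follows from $\|uu^\dagger-vv^\dagger\|_1\le|u-v|(|u|+|v|)$ and the Cauchy–Schwarz inequality.

Isometries preserve nonzero eigenvalues, and Mirsky's inequality gives $\sum_k|s_k(A)-s_k(A')|\le\|A-A'\|_1$. The eigenvalue sequences therefore converge in $\mathrm L^1(\mathbb P';\ell^1)$. This proves the claim for $\mathcal D_r$.

Along a subsequence realizing the lower limit, we may assume that they converge almost surely. Fatou's lemma, applied to the nonnegative terms $s_k\ln(\sum_ls_l/s_k)$, proves the claim for $\mathcal S$. ∎

**Lemma A.2.** *The inequalities (8) hold.*

*Proof.* The bounds on $\Sigma(0)$ are immediate, so let $z>0$. Given a sequence admissible for $\Sigma(z)$, put $x(\omega)=x_k$ for $\omega z^{1/3}\in(k-1,k]$. This function is admissible for $c_\eta$. Hence $\sum_kh(x_k)\le c_\eta z^{1/3}$.

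Conversely, given an admissible function, let $x_k$ be its average over $\omega z^{1/3}\in[k,k+1]$, for $k\ge1$. Then $\sum_kk^2x_k\le z\int\omega^2x$. By concavity,

$$\sum_{k\ge1}h(x_k)\ge z^{1/3}\int_0^\infty h(x(\omega))\,d\omega-h_\infty.$$

This proves the lower bound on $\Sigma$.

Clearly $c_\eta>0$. Since $\nu(x)\le1+2(1-\eta)x$, we have $h(x)\le g((1-\eta)x)$. Apply (16) with $\beta=b\pi^2\omega^2$, for $b>0$, and integrate. This gives

$$c_\eta\le b(1-\eta)+\frac{\zeta(3/2)}{2\sqrt{\pi b}}.$$

The minimum over $b$ is $3\big(\zeta(3/2)/(4\sqrt\pi)\big)^{2/3}(1-\eta)^{1/3}$, which is less than $1.55\,(1-\eta)^{1/3}$. ∎
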